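\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vecop}{\operatorname{vec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fq}{\mathfrak q}

\begin{document}

\title{Certified Policy Iteration for Domain-Randomized LQR: A Square-Root Dispersion Floor and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher-majorized certified policy iteration minimizes a sample average of linear quadratic regulator (LQR) costs over a polytope of robustly stabilizing gains. Under exact evaluation and for an interior limit, its optimality gap is known to contract eventually to a floor: the dispersion of the sampled Riccati targets times a covariance ratio $\xi$. For a fixed batch and a fixed polytope, this paper replaces $\xi$ by $\min\{\xi,4\sqrt\xi\}$ in both the floor and the rate. With dispersion measured around the best feasible step, a contraction holds from the first iteration and allows active constraints and measurement noise. Partial evaluation adds a term quadratic in the gradient error. If that error tends to zero, the limiting gap is $O(\sqrt\xi\min\{h,bh^{3/2}\})$, where $h$ and $b$ bound the sample-wise dispersions and normalized input gains at the limit. It is zero if $16\xi b^2h\le1$. Once $\xi$ and $\xi b^2h$ exceed an absolute constant, this order is optimal. It is attained at a nondegenerate interior local minimum of a five-state problem, and in growing dimension it is NP-hard to beat by more than a constant factor.
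\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{omain} randomization (DR) designs one feedback gain for the average cost of many plausible models. For the linear quadratic regulator (LQR), Modares~\cite{PartI,PartII} combines DR with stability certificates that cover an entire learned uncertainty set. The resulting Fisher-majorized generalized policy iteration (FM-DR-GPI) stays in a certified polytope of gains. Its main guarantee~\cite[Th.~3]{PartII} is an eventual linear contraction of the optimality gap to a floor. The floor and the time constant are both proportional to a bound on the ratio $\xi$ of the state covariance to the noise covariance. That theorem needs exact evaluation and an interior limit, so it does not cover the numerical example of~\cite{PartII}, whose limit has two active constraints.

This paper determines the order of the floor, with no change to the algorithm. We replace $\xi$ by at most $4\sqrt\xi$ in the floor and in the rate. We also extend the contraction to every iteration on the fixed polytope, to active constraints, and to partial evaluation. Suppose that the evaluation error vanishes, and let $h$ and $b$ bound the sample-wise dispersions and normalized input gains at an accumulation point. The limiting gap is then at most
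\begin{equation}
\begin{cases}
0,& b^2h\le 1/(16\xi),\\
96\sqrt\xi\,b\,h^{3/2},& 1/(16\xi)<b^2h\le1,\\
4\sqrt\xi\,h,& b^2h>1.
\end{cases}
\label{eq:regimes}
\end{equation}
The last two lines are optimal up to constants whenever $\xi$ and $\xi b^2h$ exceed an absolute constant. One lower bound is a local minimum that attracts the iteration. A second applies to all polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$.

The linear dependence on a distribution ratio in~\cite{PartII} follows the standard performance-difference argument~\cite{Kakade,Fazel,Bhandari}. Other floors for multi-model LQR compare the common gain with the optimum of each model~\cite{Wang,Stamouli}. Convergence to the best common controller is known for sufficiently close models~\cite{Fujinami,FujinamiFIR,LeeMatni}; see also~\cite{NguyenLe} for stochastic gradients. Policy iteration converges linearly if gradient dominance is assumed~\cite{Pasdar}. Shakeri, Baranyi, and Mesbahi~\cite{Shakeri} obtain a rate from a mismatch ratio defined through the minimizer, and they exhibit a spurious local minimum numerically. The first line of \eqref{eq:regimes} uses the idea of~\cite{Fujinami,Shakeri} of absorbing the covariance mismatch into the quadratic term. Our condition, however, is checked at a single gain and permits constraints and measurement noise. The main contribution lies above this threshold, where we know of no earlier bound of the correct order.

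\vspace{3pt}
\noindent\textbf{Notations:}
$\langle\cdot,\cdot\rangle$ is the trace inner product, $d=\vecop(D)$ stacks the columns of $D$, and $(s)_+:=\max\{s,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The average over $i=1,\dots,N$ is $\E_N$.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Model and Certified Controller Set}
Fix a batch of $N$ realizations
\[
x_{k+1}=A_ix_k+B_iu_k+w_k,\qquad y_k=x_k+\upsilon_k,
\]
controlled by $u_k=Ky_k$. The noises are independent, white, zero-mean, and Gaussian, with covariances $W\succ0$ and $V\succeq0$. These are the certified bounds $\bar W,\bar V$ of~\cite{PartI,PartII}. Let $\cS$ be a nonempty compact convex polytope of gains on which every $F_i:=A_i+B_iK$ is Schur. In~\cite{PartII}, $\cS$ is certified by polyhedral sets that contract under all closed loops of an uncertainty cell.

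For $Q\succeq0$, $R\succ0$, and $S_K:=Q+K^\top RK$, let
\begin{align*}
P_i&=S_K+F_i^\top P_iF_i,\\
X_i&=W+B_iKVK^\top B_i^\top+F_iX_iF_i^\top .
\end{align*}
The stationary mean of $y_k^\top Qy_k+u_k^\top Ru_k$ is $J_i(K)=\tr(S_K(X_i+V))$. The objective, its gap, and the covariance ratio are
\begin{gather*}
f(K):=\E_NJ_i(K),\qquad e(K):=f(K)-\min_{\cS}f,\\
\xi_i(K):=\lambda_{\max}(W^{-1}X_i),\qquad
\xi:=\max_{K\in\cS}\max_i\xi_i(K).
\end{gather*}
Thus $W\preceq X_i\preceq\xi W$ on $\cS$. The certificate-based ratio $\bar\xi$ of~\cite{PartII} satisfies $\bar\xi\ge\xi$. Throughout, $K^\circ$ is a minimizer of $f$ on $\cS$ and $\sigma_0:=\lambda_{\min}(R)\lambda_{\min}(W)$.

\subsection{Sylvester Model and Feasible Dispersion}
At $K\in\cS$, define
\begin{align*}
\cR_i&:=R+B_i^\top P_iB_i,&
\cE_i&:=RK+B_i^\top P_iF_i,\\
\psi_i&:=\tr(\cE_i^\top\cR_i^{-1}\cE_iX_i),&
\nu_i&:=\tr(K^\top\cR_iKV),\\
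b_i&:=\|W^{-1/2}B_i\cR_i^{-1/2}\|,&
\fn(K)&:=\E_N[\psi_i+\nu_i].
\end{align*}
Here $\cE_i$ is the Riccati residual and $b_i$ is the normalized input gain. One has $\nabla f=2\E_N[\cE_iX_i+\cR_iKV]$. The Sylvester model of~\cite{PartII} is
\begin{align*}
\fq_K(D)&:=\langle\nabla f(K),D\rangle+\tfrac12d^\top\mathbf M_Kd,\\
\mathbf M_K&:=2\E_N[(X_i+V)\otimes\cR_i]\succeq2\sigma_0I .
\end{align*}
The dispersion of the Riccati targets $-\cR_i^{-1}\cE_i$ around a step $D$, including the measurement-noise channel, is
\begin{align*}
\fh(K;D):=\E_N\big[&\|\cR_i^{1/2}(D+\cR_i^{-1}\cE_i)X_i^{1/2}\|_F^2\\
&+\|\cR_i^{1/2}(D+K)V^{1/2}\|_F^2\big].
\end{align*}
Expanding the squares gives $\fh(K;D)=\fn(K)+\fq_K(D)$.

The floor in~\cite{PartII} uses $\fh^\star(K):=\min_D\fh(K;D)$. To include active constraints, let $D_K^+$ minimize $\fq_K$ subject to $K+D\in\cS$, and set
\[
\delta_\cS(K):=-\fq_K(D_K^+),\qquad \fh_\cS(K):=\fh(K;D_K^+).
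\]
These quantities are continuous in $K$, and
\begin{equation}
\fn(K)=\delta_\cS(K)+\fh_\cS(K).
\label{eq:split}
\end{equation}
Whenever the unconstrained Sylvester step is feasible, $\fh_\cS=\fh^\star$. The gain $K$ is \emph{stationary} if $\langle\nabla f(K),K'-K\rangle\ge0$ for all $K'\in\cS$. This is equivalent to $D_K^+=0$ and to $\delta_\cS(K)=0$. At such a gain, $\psi_i+\nu_i$ is the dispersion of sample $i$.

The dimensionless residual level is
\begin{equation}
\chi(K):=4\max_i\,b_i\sqrt{\xi\psi_i}.
\label{eq:chi}
\end{equation}
We write $\chi^+(K)$ for the same expression with $\cE_i$ replaced in $\psi_i$ by the residual after the step, $\cE_i^+:=\cE_i+\cR_iD_K^+$. The two levels agree at stationary gains.

\subsection{The Certified Iteration}
FM-DR-GPI changes its polytope only finitely often. We count iterations from the last change and do not stop at zero steps. We use the following properties, established in~\cite[Secs.~V-B and VI, Lemma~8, Props.~3 and 4]{PartII}. Bellman sweeps give a gradient estimate and a curvature with
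\begin{equation}
\|\widetilde{\mathbf g}_t-\vecop\nabla f(K_t)\|\le\epsilon_t,\quad
\mathbf M_{K_t}\preceq\mathbf H_t\preceq\kappa\mathbf M_{K_t}.
\label{eq:alg1}
\end{equation}
The direction $d_t=\vecop(D_t)$ minimizes $\widetilde{\mathbf g}_t^\top d+\frac12d^\top\mathbf H_td$ subject to $K_t+D\in\cS$. With
\[
\mathcal U_t(d):=\widetilde{\mathbf g}_t^\top d+\tfrac12d^\top\mathbf H_td+\epsilon_t\|d\|,
\]
the next gain lies in $\cS$ and satisfies
\begin{equation}
f(K_{t+1})-f(K_t)\le\min_{0\le\alpha\le\beta_t}\mathcal U_t(\alpha d_t).
\label{eq:alg2}
\end{equation}
The Fisher truncation factor $\beta_t$ obeys, for a fixed $r_{\rm F}>0$,
\[
1\ge\beta_t\ge\min\Big\{1,\frac{r_{\rm F}}{\|d_t\|}\Big\}
\ge\underline\beta:=\min\Big\{1,\frac{r_{\rm F}}{\operatorname{diam}\cS}\Big\}.
\]
If $\beta_t=1$, then $K_{t+1}=K_t+\alpha D_t$ for some $\alpha\in[0,1]$.

Under exact evaluation, $\epsilon_t=0$ and $\kappa$ is the curvature ratio $\kappa_{\rm e}$ of~\cite{PartII}. Under partial evaluation, $\epsilon_t$ decays geometrically in the number of sweeps. One may then take $\kappa=\kappa_{\rm e}+\sup_t\epsilon_t^H/\sigma_0$, where $\epsilon_t^H$ is the curvature buffer of~\cite{PartII}.

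Write $e_t:=e(K_t)$. For exact evaluation and a limit in the interior of $\cS$, \cite[Th.~3]{PartII} states that, for all large $t$,
\begin{equation}
e_{t+1}\le(1-\mu)e_t+\mu\,\bar\xi\sup_\cS\fh^\star,\qquad
\mu=\frac1{\kappa_{\rm e}\bar\xi}.
\label{eq:old}
\end{equation}

\noindent\textbf{Problem 1:}
Bound $e_t$ without these two assumptions, and determine how large $\lim_te_t$ can be for a given dispersion at the limit. \hfill$\square$

\section{Global Comparison of Two Gains}
\label{sec:compare}
This section compares two arbitrary gains $K$ and $K'=K+D$ in $\cS$. Unprimed quantities are evaluated at $K$, and $X_i'$ is the covariance under $K'$. The displacement energy and the covariance growth are
\begin{align*}
a_i&:=\tr\big(D^\top\cR_iD(X_i'+V)\big)\ge\sigma_0\|D\|_F^2,\\
\tau_i&:=\max\{1,\lambda_{\max}(X_i^{-1}X_i')\}\le\xi .
\end{align*}
We start from the performance-difference identity of~\cite{Fazel}, in the noisy form of~\cite[Lemma~9]{PartII}:
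\begin{equation}
J_i(K')-J_i(K)=a_i+2\langle D,\cE_iX_i'+\cR_iKV\rangle .
\label{eq:pdl}
\end{equation}
By the Cauchy--Schwarz inequality and $X_i'\preceq\tau_iX_i$,
\begin{equation}
J_i(K)-J_i(K')\le2\sqrt{a_i(\tau_i\psi_i+\nu_i)}-a_i .
\label{eq:first}
\end{equation}
Maximizing over $a_i$ gives the factor $\xi$ in \eqref{eq:old}. The next lemma supplies a second bound, which contains no covariance ratio. It rests on the classical fact that the cost is a convex quadratic functional of the input process; see, e.g.,~\cite{Willems}.

\begin{lemma}
\label{lem:convex}
For every $i$,
\begin{equation}
J_i(K)-J_i(K')\le2\sqrt{a_i(\psi_i+\nu_i)} .
\label{eq:second}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

By \eqref{eq:second}, a large improvement requires a large displacement energy. By \eqref{eq:first}, an improving gain cannot have too much of it. The square root comes from combining these facts.

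The same energy also controls the covariance. The Fisher sandwich of~\cite[Lemma~7]{PartII} requires a small step, whereas the following bounds do not.

\begin{lemma}
\label{lem:cov}
For every $i$,
\begin{equation}
\tau_i\le1+2b_i\sqrt{\xi a_i}.
\label{eq:growth}
\end{equation}
Moreover, for every matrix $G$ of the size of $K$,
\begin{equation}
|\langle D,G(X_i'-X_i)\rangle|
\le2a_ib_i\sqrt{\xi_i(K)\tr(G^\top\cR_i^{-1}GX_i)} .
\label{eq:cross}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cov}.
\end{proof}

\section{Convergence and Guarantees}
\label{sec:conv}
Section~\ref{sub:gap} bounds the gap at a single gain. Section~\ref{sub:rate} turns these bounds into the main theorem. Section~\ref{sub:special} compares the theorem with \eqref{eq:old} and treats special cases.

\subsection{Gap bounds}
\label{sub:gap}
Define
\[
\varphi(\xi):=\begin{cases}\xi,&1\le\xi\le4,\\ 4(\sqrt\xi-1),&\xi>4.\end{cases}
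\]
Then $1\le\varphi(\xi)\le\min\{\xi,4\sqrt\xi\}$. Set
\begin{align*}
\Theta(K)&:=\min\{\varphi(\xi),\,4(1+\chi(K))\},\\
\Theta_0(K)&:=\min\{\varphi(\xi),\,24(\chi(K)-1)_+\}.
\end{align*}
Let $\tau(K)\in[1,\xi]$ denote $\max_i\tau_i$ for the pair $K$, $K'=K^\circ$.

\begin{proposition}
\label{prop:gap}
Let $K\in\cS$.
\begin{enumerate}
\item[(a)] $e(K)\le\Theta(K)\big(\delta_\cS(K)+\fh_\cS(K)\big)$.
\item[(b)] If $K$ is stationary, then $e(K)\le\Theta_0(K)\fh_\cS(K)$. If also $\chi(K)<1$, then $K$ is the only minimizer on $\cS$.
\item[(c)] If $\chi^+(K)\le1-\theta$ with $\theta\in(0,1]$, then $e(K)\le\tau(K)\delta_\cS(K)/\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $K'=K^\circ$, omit the argument $K$, and put $a:=\E_Na_i$ and $\fn':=\E_N[\tau_i\psi_i+\nu_i]$. Averaging \eqref{eq:first} and \eqref{eq:second} with the Cauchy--Schwarz inequality gives
\begin{equation}
0\le e\le\min\{2\sqrt{a\fn'}-a,\;2\sqrt{a\fn}\}.
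\label{eq:two}
\end{equation}
If $\fn=0$, then $e=0$ and the three gap bounds are trivial. In proving them we may therefore set $\alpha:=\sqrt{a/\fn}$.

(a) Since $\fn'\le\xi\fn$, \eqref{eq:two} yields
\[
e/\fn\le\min\{2\alpha\sqrt\xi-\alpha^2,\;2\alpha\}.
\]
The first entry never exceeds $\xi$. For $\xi>4$, the entries cross at $\alpha=2(\sqrt\xi-1)>\sqrt\xi$. The second increases up to this point and the first decreases beyond it. Hence $e\le\varphi(\xi)\fn$.

Next, \eqref{eq:growth} and \eqref{eq:chi} give $\tau_i\psi_i\le\psi_i+\frac\chi2\sqrt{a_i\psi_i}$, so $\fn'\le\fn(1+\chi\alpha/2)$. Also $a\le4\fn'$ by \eqref{eq:two}. Thus $\alpha^2\le4+2\chi\alpha$, which implies
\begin{equation}
\alpha\le2(1+\chi),\qquad e\le2\alpha\fn\le4(1+\chi)\fn .
\label{eq:alpha}
\end{equation}
Now apply \eqref{eq:split}.

(b) Here $\fn=\fh_\cS$. For any $K'\in\cS$, \eqref{eq:pdl} and \eqref{eq:cross} with $G=\cE_i$ give
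\begin{align}
f(K')-f(K)&=\langle\nabla f,D\rangle+a+2\E_N\langle D,\cE_i(X_i'-X_i)\rangle\nonumber\\
&\ge(1-\chi)a .
\label{eq:tangent}
\end{align}
So $e=0$ if $\chi\le1$, and the minimizer is unique if $\chi<1$. For $\chi>1$, \eqref{eq:alpha} and \eqref{eq:tangent} give
\[
e/\fn\le\min\{4(1+\chi)^2(\chi-1),\;4(1+\chi)\}.
\]
Use the first entry for $\chi\le\sqrt2$ and the second otherwise. In both cases $e/\fn\le4(1+\sqrt2)^2(\chi-1)\le24(\chi-1)$.

(c) Write $D^+:=D_K^+$, $s_i:=\tr(D^{+\top}\cR_iD^+(X_i+V))$, and $s:=\E_Ns_i$. Optimality of $D^+$ gives, for every feasible $D$,
\begin{equation}
\langle\nabla\fq_K(D^+),D\rangle\ge\langle\nabla\fq_K(D^+),D^+\rangle=s-\delta_\cS .
\label{eq:vi}
\end{equation}
In particular, $D=0$ shows that
\begin{equation}
\sigma_0\|D^+\|_F^2\le s\le\delta_\cS .
\label{eq:s}
\end{equation}
Substitute $\cE_i=\cE_i^+-\cR_iD^+$ in \eqref{eq:pdl} to obtain
\begin{align*}
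J_i(K^\circ)-J_i(K)={}&a_i+2\langle D,\cE_i^+(X_i'-X_i)\rangle\\
&-2\langle D,\cR_iD^+(X_i'+V)\rangle\\
&+2\langle D,\cE_i^+X_i+\cR_i(K+D^+)V\rangle .
\end{align*}
The first line is at least $\theta a_i$ by \eqref{eq:cross}. The second is at least $-2\sqrt{a_i\tau s_i}$. Their sum is therefore at least $-\tau s_i/\theta$. The third line averages to $\langle\nabla\fq_K(D^+),D\rangle$. By \eqref{eq:vi} and \eqref{eq:s}, $e\le\delta_\cS+(\tau/\theta-1)s\le\tau\delta_\cS/\theta$.
\end{proof}

\subsection{Linear rate with a square-root floor}
\label{sub:rate}
Let $\hat\kappa:=\kappa$ if all $\epsilon_t$ vanish, and $\hat\kappa:=2\kappa$ otherwise. The evaluation error enters through $z_t:=2\hat\kappa\epsilon_t^2/\sigma_0$.

\begin{lemma}
\label{lem:descent}
For every $t\ge0$ and $\beta\in[0,\beta_t]$,
\begin{equation}
e_t-e_{t+1}\ge\beta\big(\delta_\cS(K_t)-z_t\big)/\hat\kappa .
\label{eq:descent}
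\end{equation}
If $\epsilon_t\to0$, then $\delta_\cS(K_t)\to0$, and $\beta_t=1$ for all large $t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

\begin{theorem}
\label{thm:main}
Run the iteration \eqref{eq:alg1}--\eqref{eq:alg2} on the fixed batch and the fixed polytope $\cS$, from any $K_0\in\cS$.
\begin{enumerate}
\item[(a)] For every $t\ge0$, with $\mu_t:=\beta_t/(\hat\kappa\Theta(K_t))$,
\begin{equation}
e_{t+1}\le(1-\mu_t)e_t+\mu_t\Theta(K_t)\big(\fh_\cS(K_t)+z_t\big).
\label{eq:main}
\end{equation}
Moreover, for $t\ge1$,
\[
e_t\le\Big(1-\frac{\underline\beta}{\hat\kappa\varphi(\xi)}\Big)^te_0
+\varphi(\xi)\max_{j<t}\big(\fh_\cS(K_j)+z_j\big).
\]
\item[(b)] If $\epsilon_t\to0$, then every accumulation point $K_\star$ is stationary and
\begin{equation}
\lim_{t\to\infty}e_t\le
\min\{\varphi(\xi),24(\chi(K_\star)-1)_+\}\,\fh_\cS(K_\star).
\label{eq:floor}
\end{equation}
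\item[(c)] Whenever $\chi^+(K_t)\le1-\theta$ with $\theta\in(0,1]$,
\begin{equation}
e_{t+1}\le\Big(1-\frac{\beta_t\theta}{\hat\kappa\,\tau(K_t)}\Big)e_t+\frac{2\epsilon_t^2}{\sigma_0}.
\label{eq:nofloor}
\end{equation}
If $\epsilon_t\to0$ and $\chi(K_\star)<1$, then $K_t$ converges to the unique minimizer and $\tau(K_t)\to1$. In that case, for each $\theta\in(0,1-\chi(K_\star))$, \eqref{eq:nofloor} holds for all large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Proposition~\ref{prop:gap}(a) gives $\delta_\cS(K_t)\ge e_t/\Theta(K_t)-\fh_\cS(K_t)$. Inserting this in \eqref{eq:descent} with $\beta=\beta_t$ proves \eqref{eq:main}. The same argument applies with $\varphi(\xi)$ in place of $\Theta(K_t)$ and with $\beta=\underline\beta$. Iterating that version gives the second bound.

(b) By Lemma~\ref{lem:descent} and continuity, $\delta_\cS(K_\star)=0$. The sequence $e_t$ is nonincreasing by \eqref{eq:alg2}, so its limit is $e(K_\star)$. Apply Proposition~\ref{prop:gap}(b).

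(c) Proposition~\ref{prop:gap}(c) and \eqref{eq:descent} give \eqref{eq:nofloor}. If $\chi(K_\star)<1$, then $K_\star=K^\circ$ is the unique minimizer and $e_t\to0$. Compactness forces $K_t\to K^\circ$. By continuity, $\tau(K_t)\to1$ and $\chi^+(K_t)\to\chi^+(K_\star)=\chi(K_\star)$.
\end{proof}

If $\psi_i+\nu_i\le h$ and $b_i\le b$ at $K_\star$, then $\fh_\cS(K_\star)\le h$ and $\chi(K_\star)\le4b\sqrt{\xi h}$. Thus \eqref{eq:floor} implies \eqref{eq:regimes}.

\subsection{Interpretation and special cases}
\label{sub:special}

\begin{corollary}
\label{cor:old}
Under exact evaluation and for an interior limit, \eqref{eq:old} holds for all large $t$ with both occurrences of $\bar\xi$ replaced by $\varphi(\xi)\le\min\{\bar\xi,4\bar\xi^{1/2}\}$.
\end{corollary}
\begin{proof}
The gradient vanishes at an interior stationary limit. Hence the unconstrained Sylvester step is eventually feasible, so $\fh_\cS(K_t)=\fh^\star(K_t)$. Eventually also $\beta_t=1$. Combine \eqref{eq:descent} with $e_t\le\varphi(\xi)(\delta_\cS(K_t)+\fh^\star(K_t))$.
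\end{proof}

\begin{remark}
The proof of \eqref{eq:tangent} needs only the covariance levels at $K$. A stationary gain is therefore globally optimal on $\cS$ if $16\,\xi_i(K)b_i^2\psi_i\le1$ for every $i$. This test uses the two Lyapunov solutions per sample that exact policy evaluation already provides.
\end{remark}

\begin{remark}
Measurement noise does not by itself create a floor. For $N=1$ and an interior stationary gain, $\cE_1X_1=-\cR_1KV$, so $\psi_1\le\lambda_{\max}(W^{-1}V)\nu_1$. The gap is thus zero if $16\xi b_1^2\nu_1\lambda_{\max}(W^{-1}V)\le1$. By contrast, the floor in \eqref{eq:old} is at least $\bar\xi\nu_1$.
\end{remark}

\begin{remark}
On the confidence events of~\cite[Secs.~VI-D and VI-E]{PartII}, the gap over $\cS$ of the true expected cost is at most $e(K)+2\epsilon_N^J+\epsilon_{\rm cert}^J$. Here $\epsilon_N^J$ bounds the sampling error and $\epsilon_{\rm cert}^J$ bounds the error of the covariance certificates. Hence \eqref{eq:floor} replaces the dispersion term of~\cite[Cor.~1]{PartII}, assuming only $\epsilon_t\to0$.
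\end{remark}

\section{Worst-Case Instances}
\label{sec:lower}
Fix $\xi_0,b_0,h_0>0$ and set
\[
\Gamma_0:=\sqrt{\xi_0}\,\min\{1,b_0\sqrt{h_0}\}.
\]
Call an instance \emph{admissible} if the following conditions hold:
\begin{itemize}
\item $V=0$, and one polyhedral contractive set certifies $\cS$ on the convex hull of the batch;
\item $0\in\cS$ and $\nabla f(0)=0$;
\item $\xi\le\xi_0$, and $b_i\le b_0$ and $\psi_i\le h_0$ at $K=0$ for all $i$.
\end{itemize}
By Proposition~\ref{prop:gap}(b), every admissible instance has $e(0)\le96\,\Gamma_0h_0$.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following hold whenever $\Gamma_0\ge C_0$.
\begin{enumerate}
\item[(a)] Some admissible instance with five states and three inputs has $0\in\operatorname{int}\cS$, $\nabla^2f(0)\succ0$, and $e(0)\ge c_0\Gamma_0h_0$. Under exact evaluation, the iteration converges to $0$ from every gain in a neighborhood of $0$.
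\item[(b)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a gain $K\in\cS$ with $e(K)\le c_0\Gamma_0h_0$ for all admissible instances with rational data and arbitrary dimension.
\item[(c)] Some certified instance with $N=1$ and $V=0$, so that $\fh^\star\equiv0$, has a stationary gain on the boundary of $\cS$ with positive gap.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (c) shows that $\fh^\star$ cannot replace $\fh_\cS$ in Theorem~\ref{thm:main}. All three parts use the following family.

\emph{Base plant.} Let $0<p\le1$, $L\ge10$, $q\ge\max\{1/p,12L^2\}$, and
\[
\rho:=1-p,\quad\sigma:=1-\frac pL,\quad c:=\frac{\sigma-\rho}{\sqrt p},\quad\gamma:=\sqrt{Lp}.
\]
Subscripts now denote components. The blocks $x_2,u_1$ lie in $\mathbb R^\ell$, and all others are scalar. With $W=I$ and $V=0$, consider
\begin{equation}
\begin{aligned}
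x_1^+&=\sigma x_1+w_1,\\
x_2^+&=\rho x_2+\sqrt p\,u_1+w_2,\\
x_3^+&=\sigma x_3+\sqrt p\,u_2+w_3,\\
x_4^+&=\rho x_4+\sqrt p\,u_3+w_4,\\
x_5^+&=q^{-1/2}\zeta+w_5,\qquad\zeta:=u_3-cx_4-\gamma x_1 .
\end{aligned}
\label{eq:plant}
\end{equation}
The stage cost is $qx_5^2+\|u_1\|^2+u_2^2+L^{-3}u_3^2$. Denote this plant by $(A,B)$ and its cost by $J$.

\emph{Batch.} Let $S=\diag(s_1,s_2I_\ell,s_3,s_4,s_5)$ and $T=\diag(t_1I_\ell,t_2,t_3)$ range over all signs with $s_1s_2s_3t_1t_2t_3=1$. The batch consists of the $128$ models $(SAS,SBT)$, counted with multiplicity. A sign reversal of $B$ also underlies the example in~\cite{Shakeri}.

\emph{Gains.} For $\|v\|\le1$ and $0\le\omega\le1$, let $K(v,\omega)$ be the feedback
\[
u_1=\sqrt p\,vx_1,\qquad u_2=\sqrt p\,v^\top x_2,\qquad u_3=\omega\gamma x_3 .
\]
The path from $u_3$ to $\zeta$ nearly blocks the frequencies of the slow disturbance $x_1$, so the residual at $K=0$ is small. The three gains together can nevertheless cancel most of that disturbance. Their joint effect is of third order at $K=0$.

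\begin{lemma}
\label{lem:example}
The family has the following properties.
\begin{enumerate}
\item[(a)] One weighted box contracts under all $K(v,\omega)$ and all models in the convex hull of the batch. At these gains, $X_i\preceq(5L^4/p)I$.
\item[(b)] There are $J_0$ and $Y\in[L^2/2,L^2]$ with $f(0)=J_0+Y$ and
\[
\big|f(K(v,\omega))-J_0-Y(1-\omega\|v\|^2)^2\big|\le32L^{3/2}.
\]
Moreover, $f=J$ at these gains.
\item[(c)] At $K=0$, $\psi_i\le3$, $b_i^2\le2p$, and $\nabla f=0$. Also $\nabla J(0)\ne0$ and $\langle\nabla J(0),K(v,\omega)\rangle=0$.
\item[(d)] If $\ell=1$ and $q$ is large enough, then $\nabla^2f(0)\succ0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

\begin{remark}
The constant $C_0$ is large and has not been optimized. The lower bounds refer to the dispersion at the stationary gain, as in \eqref{eq:floor}, and not to its supremum over $\cS$. The reduction in part (b) encodes a graph in a polytope $\cS$ with empty interior. We do not claim that the contraction rate is optimal.
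\end{remark}

\section{Conclusion}
On a fixed certified polytope, the floor and the time constant of FM-DR-GPI need only the square root of the covariance factor in \eqref{eq:old}. With the feasible dispersion, this extends to active constraints and partial evaluation. For vanishing evaluation error, the floor further decreases like the power $3/2$ of the dispersion and is zero below an explicit threshold. Beyond a constant multiple of that threshold, and for large covariance ratio, its order is optimal. The exact threshold constant and the optimal rate remain open.

\appendices

\section{Proof of Lemma~\ref{lem:convex}}
\label{app:convex}
\begin{proof}
Drop the index $i$. Drive both closed loops by the same two-sided noise sequences, and let $x_k$ and $x_k'$ be their jointly stationary states. Put
\[
\tilde x_k:=x_k'-x_k,\qquad\tilde u_k:=D(x_k'+\upsilon_k).
\]
The outputs differ by $\tilde x_k$ and the inputs by $K\tilde x_k+\tilde u_k$. Hence $\tilde x_{k+1}=F\tilde x_k+B\tilde u_k$. The pair $(x_k,\tilde x_k)$ and the noises $\upsilon_k$ and $w_k$ are mutually independent.

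The stage cost is convex in the output and the input, so it lies above its tangent. Taking expectations gives
\begin{equation}
J(K')-J(K)\ge2\E\big[x_k^\top S_K\tilde x_k+y_k^\top K^\top R\tilde u_k\big].
\label{eq:A1}
\end{equation}
Since $x_{k+1}=Fx_k+BK\upsilon_k+w_k$, stationarity yields
\begin{align*}
\E[x_k^\top P\tilde x_k]&=\E[x_{k+1}^\top P\tilde x_{k+1}]\\
&=\E[x_k^\top F^\top PF\tilde x_k]\\
&\quad+\E[(Fx_k+BK\upsilon_k)^\top PB\tilde u_k].
\end{align*}
Because $P-F^\top PF=S_K$, the last expectation equals $\E[x_k^\top S_K\tilde x_k]$. The right-hand side of \eqref{eq:A1} is therefore $2\E[\tilde u_k^\top r_k]$, where $r_k:=\cE x_k+\cR K\upsilon_k$. Finally,
\[
\E[\tilde u_k^\top\cR\tilde u_k]=a,\qquad\E[r_k^\top\cR^{-1}r_k]=\psi+\nu,
\]
and the Cauchy--Schwarz inequality proves \eqref{eq:second}.
\end{proof}

\section{Proof of Lemma~\ref{lem:cov}}
\label{app:cov}
\begin{proof}
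Drop the index $i$, except in $\xi_i(K)$, and keep the processes of Appendix~\ref{app:convex}. Let
\[
Z:=FX'F^\top+BKVK^\top B^\top
\]
be the covariance of $Fx_k'+BK\upsilon_k$. Adding $B\tilde u_k$ to this vector gives a vector with covariance $X'-W$. If $\eta^\top W\eta=1$, then $|\eta^\top B\tilde u_k|\le b\|\cR^{1/2}\tilde u_k\|$. The triangle inequality in $L^2$ thus gives
\begin{equation}
\Big|\sqrt{\eta^\top X'\eta-1}-\sqrt{\eta^\top Z\eta}\Big|\le b\sqrt a .
\label{eq:B1}
\end{equation}

Let $\lambda$ be an extreme eigenvalue of $X^{-1}X'$. Choose an eigenvector with $\eta^\top W\eta=1$, and set $m:=\eta^\top X\eta$. Then $1\le m\le\xi_i(K)$ and $1\le\lambda m\le\xi$.

If $\lambda$ is the largest eigenvalue and $\lambda>1$, then $Z\preceq\lambda(X-W)$. If $\lambda$ is the smallest and $\lambda<1$, then $Z\succeq\lambda(X-W)$. In either case, $\lambda m-\lambda$ lies between $\eta^\top Z\eta$ and $\lambda m-1$. So \eqref{eq:B1} implies
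\[
\big|\sqrt{\lambda m-1}-\sqrt{\lambda m-\lambda}\big|\le b\sqrt a .
\]
Multiplying by the sum of the two roots gives
\begin{equation}
|\lambda-1|\le2b\sqrt{a\lambda m}.
\label{eq:B2}
\end{equation}
With $\lambda m\le\xi$, this proves \eqref{eq:growth}.

Dividing \eqref{eq:B2} by $\sqrt\lambda$ gives $|\lambda^{1/2}-\lambda^{-1/2}|\le2b\sqrt{a\xi_i(K)}$. The function $\lambda^{1/2}-\lambda^{-1/2}$ is increasing and vanishes at $1$, so this bound holds for all eigenvalues. Let
\[
C:=X^{-1/2}X'X^{-1/2},\quad H:=X^{-1/2}(X'-X)X'^{-1/2}.
\]
Then $HH^\top=(C-I)C^{-1}(C-I)$, so $\|H\|\le2b\sqrt{a\xi_i(K)}$. Moreover,
\[
\langle D,G(X'-X)\rangle=\langle\cR^{1/2}DX'^{1/2},\,\cR^{-1/2}GX^{1/2}H\rangle .
\]
Since $\|\cR^{1/2}DX'^{1/2}\|_F^2\le a$, \eqref{eq:cross} follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:descent}}
\label{app:descent}
\begin{proof}
The function $\mathcal U_t$ is convex and vanishes at $0$. Hence \eqref{eq:alg2} gives
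\begin{equation}
e_t-e_{t+1}\ge-\beta\,\mathcal U_t(d_t)=\beta(m_t-\epsilon_t\|d_t\|),
\label{eq:C1}
\end{equation}
where $m_t:=-\widetilde{\mathbf g}_t^\top d_t-\frac12d_t^\top\mathbf H_td_t$. The optimality condition of $d_t$, tested at $0$, gives
\begin{equation}
-\widetilde{\mathbf g}_t^\top d_t\ge d_t^\top\mathbf H_td_t,\qquad m_t\ge\sigma_0\|d_t\|^2 .
\label{eq:C2}
\end{equation}
Write $\delta:=\delta_\cS(K_t)$ and $d^+:=\vecop(D_{K_t}^+)$. The step $d^+/\kappa$ is feasible because $\kappa\ge1$. By \eqref{eq:alg1},
\[
m_t\ge(\delta-\epsilon_t\|d^+\|)/\kappa .
\]
This proves \eqref{eq:descent} for exact evaluation.

In general, apply $\epsilon_t\|d\|\le\sigma_0\|d\|^2/4+\epsilon_t^2/\sigma_0$ to $d_t$ and $d^+$. With \eqref{eq:C2} and \eqref{eq:s}, this gives
\[
m_t-\epsilon_t\|d_t\|\ge\frac34m_t-\frac{\epsilon_t^2}{\sigma_0}
\ge\frac{9\delta}{16\kappa}-\frac{2\epsilon_t^2}{\sigma_0},
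\]
and \eqref{eq:descent} follows.

Now let $\epsilon_t\to0$ and take $\beta=\underline\beta$. The nonnegative sequence $e_t$ is nonincreasing, so $e_t-e_{t+1}\to0$. Then \eqref{eq:descent} gives $\delta_\cS(K_t)\to0$, and \eqref{eq:C1}--\eqref{eq:C2} give $d_t\to0$. Thus $\|d_t\|\le r_{\rm F}$ and $\beta_t=1$ for all large $t$.
\end{proof}

\section{Proof of Lemma~\ref{lem:example}}
\label{app:example}
\begin{proof}
Let $z$ be the forward shift and $\Lambda:=p/(z-\rho)$. We use
\begin{gather*}
\|\Lambda\|_{\mathcal H_\infty}=1,\qquad\|p/(z-\sigma)\|_{\mathcal H_\infty}=L,\\
\|1/(z-\rho)\|_{\mathcal H_2}^2\le1/p,\qquad\|1/(z-\sigma)\|_{\mathcal H_2}^2\le L/p .
\end{gather*}
The transfer function from $u_3$ to $\zeta$ is $(z-\sigma)/(z-\rho)$. Put $g:=\omega\|v\|^2$. Under $K(v,\omega)$, the base plant satisfies
\begin{gather}
x_2=v\Lambda x_1+\frac{w_2}{z-\rho},\qquad x_3=\frac{pv^\top x_2+w_3}{z-\sigma},\nonumber\\
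\zeta=\gamma(g\Lambda^2-1)x_1+\omega\gamma\frac{\Lambda v^\top w_2+w_3}{z-\rho}-\frac{cw_4}{z-\rho}.
\label{eq:zeta}
\end{gather}
The three terms in \eqref{eq:zeta} are independent.

The closed loop of $(SAS,SBT)$ under $K$ is $S(A+BTKS)S$, so its cost is $J(TKS)$. For $K=K(v,\omega)$, the map $K\mapsto TKS$ multiplies the three feedback blocks by signs with product one. This leaves the first term of \eqref{eq:zeta} unchanged. Every other noise contribution to $\zeta$, to $x_1,\dots,x_4$, or to an input changes at most by a sign. The block variances and the cost are therefore the same for all batch models, and it suffices to compute them for the base plant.

(a) All closed loops in question are lower triangular, with diagonal entries in $[0,\sigma]$ and uniformly bounded off-diagonal entries. Weight the $j$th block by $\varepsilon^j$ in the maximum norm. For small $\varepsilon$, every induced norm is at most $(1+\sigma)/2<1$.

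The filter norms give, in turn,
\begin{gather*}
\E x_1^2\le L/p,\quad\E[x_2x_2^\top]\preceq(2L/p)I,\quad\E x_3^2\le3L^3/p,\\
\E u_3^2\le3L^4,\qquad\E x_4^2\le4L^4/p .
\end{gather*}
The estimates in part (b) show that $\E\zeta^2\le L^2+32L^{3/2}+1\le q$, so $\E x_5^2\le2$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. For $L\ge10$, this sum is at most $5L^4/p$.

(b) We have $q\E x_5^2=q+\E\zeta^2$. The last term in \eqref{eq:zeta} has variance $c^2/(1-\rho^2)\le1$, because $c^2\le p$. Set
\[
J_0:=q+\frac{c^2}{1-\rho^2},\qquad Y:=\gamma^2\E x_1^2=\frac{L^2}{1+\sigma}.
\]
Then $J(0)=J_0+Y$. The three input costs total at most $L+2L+3L$. The middle term of \eqref{eq:zeta} has variance at most $2\gamma^2/p=2L$. The first term equals $\gamma(g-1)x_1+\gamma g(\Lambda^2-1)x_1$, and
\[
(\Lambda^2-1)x_1=(\Lambda+1)\,\frac{1-z}{z-\sigma}\,\frac{w_1}{z-\rho}.
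\]
On the unit circle, $|1-z|\le2|z-\sigma|$. So $\gamma(\Lambda^2-1)x_1$ has standard deviation at most $4\gamma/\sqrt p=4\sqrt L$. The variance of the first term thus differs from $Y(1-g)^2$ by at most $8L^{3/2}+16L$. The total error is at most $8L^{3/2}+24L\le32L^{3/2}$.

(c) At $K=0$, the inputs $u_1,u_2$ and the states $x_2,x_3$ do not reach $\zeta$. The impulse response from $u_3$ to $\zeta$ is $1$ at time $0$ and $-(\sigma-\rho)\rho^{k-1}$ at time $k\ge1$. The free response of $\zeta$ is $-\gamma\sigma^kx_1-c\rho^kx_4$. The entries of $\cE=B^\top PA$ are the inner products of these responses. The only nonzero ones are
\[
\cE_{31}=-\gamma\frac{1-\sigma^2}{1-\rho\sigma},\qquad
\cE_{34}=-c\,\frac{1-\rho\sigma}{1-\rho^2}.
\]
Likewise, $\cR$ is diagonal and $\cR\succeq I$. Neither matrix depends on $q$. The states $x_1$ and $x_4$ are independent, and $p\le1-\rho\sigma\le1-\rho^2$. Hence
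\[
\psi\le\frac{\gamma^2(1-\sigma^2)}{(1-\rho\sigma)^2}+\frac{c^2}{1-\rho^2}\le2+1 .
\]
The columns of $B$ are orthogonal, so $b^2\le p+1/q\le2p$. The sign changes preserve $\psi$ and $b$.

Block $(r,j)$ of $\nabla f(0)$ is that of $\nabla J(0)$ times the average of $t_rs_j$. Any five of the eight signs are independent and uniform, so this average is zero. Finally, $\nabla J(0)=2\cE X\ne0$. Its first two block rows vanish, and its $(3,3)$ entry vanishes because $x_3$ is independent of $(x_1,x_4)$. It is thus orthogonal to $K(v,\omega)$.

(d) The average of $t_rs_jt_{r'}s_{j'}$ vanishes unless $(r,j)=(r',j')$. So $\nabla^2f(0)$ is the diagonal part of $\nabla^2J(0)$. It remains to consider each single-entry feedback $u_r=\vartheta x_j$. By \eqref{eq:pdl}, the coefficient of $\vartheta^2$ in its cost is
\begin{equation}
\cR_{rr}X_{jj}+2[\cE\dot X]_{rj},
\label{eq:D1}
\end{equation}
where $\dot X$ is the derivative of the covariance at $\vartheta=0$. There are four cases.

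If $r\le2$, row $r$ of $\cE$ is zero and \eqref{eq:D1} is positive.

If $r=3$ and $j\le3$, the input does not affect $x_j$. Then $\zeta$ and $u_3$ are affine in $\vartheta$, and the coefficient is at least $L^{-3}X_{jj}>0$.

If $r=3$ and $j=4$, the cost is a constant plus $n(\vartheta)/m(\vartheta)$, with
\[
n=(\vartheta-c)^2+L^{-3}\vartheta^2,\qquad m=1-(\rho+\sqrt p\,\vartheta)^2 .
\]
The map $(\vartheta,m)\mapsto n(\vartheta)/m$ is jointly convex for $m>0$. By the chain rule, the second derivative at $0$ is at least $-nm''/m^2=2pc^2/(1-\rho^2)^2>0$.

If $r=3$ and $j=5$, the covariance is analytic in $(\vartheta,q^{-1/2})$ near $(0,0)$. When $q^{-1/2}=0$, the state $x_5$ is the most recent noise sample, so $X_{15}=X_{45}=0$ for every $\vartheta$. Hence $\dot X_{15},\dot X_{45}\to0$ as $q\to\infty$, and \eqref{eq:D1} tends to $\cR_{33}\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
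\label{app:lower}
\begin{proof}
Multiplying $Q$ and $R$ by $\lambda>0$ multiplies $f$ and $\psi_i$ by $\lambda$, divides $b_i^2$ by $\lambda$, and preserves $\xi$. Choose $\lambda$, $p$, and $L$, in this order, as squares of rationals lying between one half of and the full value of
\[
h_0/3,\qquad\min\{1,\lambda b_0^2/2\},\qquad(p\xi_0/6)^{1/4},
\]
respectively. Take $q$ to be a large square integer. All data of \eqref{eq:plant} are then rational. By Lemma~\ref{lem:example}(c), the scaled problem has $\psi_i\le h_0$ and $b_i\le b_0$ at $K=0$. Also $6L^4/p\le\xi_0$. Since $p\ge\min\{1,b_0^2h_0\}/24$,
\begin{equation}
L^2\ge\Gamma_0/48,\qquad\lambda L^2\ge\Gamma_0h_0/288 .
\label{eq:E1}
\end{equation}
Set $c_0:=10^{-7}$, and choose $C_0$ so large that \eqref{eq:E1} forces
\begin{equation}
576c_0+128L^{-1/2}\le10^{-4}.
\label{eq:E2}
\end{equation}

(a) Let $\ell=1$. Let $\cS$ be the sum of the segment from $0$ to $K(1,1)$ and a small cube centered at $0$. The segment consists of the gains $K(s,s)$, $0\le s\le1$. By Lemma~\ref{lem:example}(a) and continuity, a small enough cube keeps the box contractive and gives $\xi\le6L^4/p$. So the instance is admissible, and $\nabla^2f(0)\succ0$ by Lemma~\ref{lem:example}(d). By Lemma~\ref{lem:example}(b),
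\begin{equation}
e(0)\ge\lambda(Y-32L^{3/2})\ge\lambda L^2/4\ge c_0\Gamma_0h_0 .
\label{eq:E3}
\end{equation}

Attraction follows from the usual capture argument~\cite{Bertsekas}. Take a closed ball $\mathbb B\subset\operatorname{int}\cS$ of radius $r$ about $0$ on which $f$ is strongly convex. Let $U:=\{K\in\mathbb B:f(K)<f(0)+\varepsilon\}$. Under exact evaluation, \eqref{eq:C2} gives $\|d_t\|\le\|\nabla f(K_t)\|_F/(2\sigma_0)$. For small $\varepsilon$, every $K_t\in U$ therefore has $\|K_t\|_F\le r/2$ and $\|d_t\|\le\min\{r/2,r_{\rm F}\}$. Then $\beta_t=1$ and $K_{t+1}\in\mathbb B$, and descent gives $K_{t+1}\in U$. The only stationary gain in $\mathbb B$ is $0$, so $K_t\to0$ by Theorem~\ref{thm:main}(b).

(b) It is NP-hard to approximate MAX-CUT with any fixed ratio above $16/17$~\cite{Hastad}. Take a graph with $\ell\ge1$ edges, and let $g^\star\ge1/2$ be the largest fraction of edges in a cut. Taking disjoint copies, we may assume that $\ell$ is a square. Assign $y_j\in[0,1]$ to each vertex, with $y_j=0$ at one fixed vertex of each connected component. Orient the edges and define
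\[
v(y)_{jk}:=(y_j-y_k)/\sqrt\ell .
\]
For binary $y$, $\|v(y)\|^2$ is the fraction of edges cut. Since $\|v(y)\|^2$ is convex in each coordinate, any $y$ can be rounded in polynomial time to a cut of fraction at least $\|v(y)\|^2$. In particular, $\max_y\|v(y)\|^2=g^\star\le1$.

Let $\cS$ consist of all $K(v(y),\omega)$ with $\omega\in[0,1]$. This set is an injective rational linear image of a box, so its linear description is computable in polynomial time. The instance is admissible by Lemma~\ref{lem:example}. Suppose $K(v(y),\omega)$ has gap at most $c_0\Gamma_0h_0$, and put $g:=\omega\|v(y)\|^2\le g^\star$. By Lemma~\ref{lem:example}(b) and \eqref{eq:E1},
\begin{align*}
Y(g^\star-g)^2&\le Y\big[(1-g)^2-(1-g^\star)^2\big]\\
&\le288c_0L^2+64L^{3/2}.
\end{align*}
With $Y\ge L^2/2$ and \eqref{eq:E2}, this gives $g\ge g^\star-0.01\ge0.98g^\star$. Recovering $y$ from the gain and rounding it yields a cut of ratio at least $0.98>16/17$.

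(c) Keep only the base plant of part (a), and intersect its polytope with the half-space $\langle\nabla J(0),K\rangle\ge0$. The gain $0$ is then a stationary boundary point. By Lemma~\ref{lem:example}(c), $K(1,1)$ remains feasible. Since $f=J$ at both gains, \eqref{eq:E3} still holds. With one model and $V=0$, the step $-\cR^{-1}\cE$ makes $\fh$ vanish at every gain, so $\fh^\star\equiv0$.
\end{proof}

\end{document}
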